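# Two-Increment Linogram Sampling of Temporally Bandlimited Images at the Asymptotically Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golden angle orderings of Fourier rays are used in dynamic imaging because they allow the temporal resolution to be chosen after the scan. We determine the cost of this freedom when one linogram ray is measured per time step and the image has a known compact support $\Sigma$ in position and temporal frequency. In every dimension $d\ge2$ we give an explicit ordering with two increments that depends neither on $\Sigma$ nor on the spatial or temporal resolution. With at least $\kappa n^{d-1}$ rays per frame, where $\kappa$ exceeds an explicit number $R(\Sigma)$, it is uniformly stable on all sufficiently fine grids of side $n$. For regular supports, which include convex bodies, the threshold is sharp: below it, every ordering with the same angular density amplifies noise exponentially in $n$. Adapting the density to such a support brings the threshold arbitrarily close to a lower bound valid for all ray orderings. For a convex planar object with one temporal band, the golden angle threshold for stability at all large resolutions is exactly $\sqrt5\,R(\Sigma)$, and no fixed increment does better. For localized motion, constant increments lose an arbitrarily large factor. The stability constants are not explicit.

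## 1. Introduction

Throughout, $d\ge2$, $k:=d-1$ and $e(s):=e^{2\pi\imath s}$. The symbol $|\cdot|$ stands for the maximum norm of a vector and for the Lebesgue measure of a set. A set $K$ has interior $K^\circ$ and closed $\delta$-neighborhood $K_\delta$. The Discrete-Time Fourier Transform (DTFT) of a finitely supported array $\boldsymbol x=(x_j)_{j\in\mathbb Z^d}$ is
$$\mathcal D[\boldsymbol x](\omega):=\sum_j x_je^{-\imath j\cdot\omega}.$$

Our arrays change with time. A *support* is a compact set $\Sigma\subset(0,1)^d\times\mathbb R$, whose points $(q,\nu)$ consist of a position and a temporal frequency. For an even integer $n$ and a real $T>0$, let $\mathbb X(\Sigma,n,T)$ be the space of arrays $\boldsymbol x(t)$ of the form
$$x_j(t)=\int_{\mathbb R} g_j(\nu)\,e(-\nu t/T)\,\mathrm d\nu,\qquad g_j\in L^2(\mathbb R),\qquad g_j(\nu)=0\ \text{ if }(j/n,\nu)\notin\Sigma, \tag{1}$$
with norm $\|\boldsymbol x\|^2:=T^{-1}\sum_j\int|x_j(t)|^2\,\mathrm dt$. At each integer time, the DTFT of the current array is measured along a single ray. Thus $n$ is the spatial resolution and $T$ is the number of rays per frame.

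Helou et al. [1] introduced golden angle linogram domains, with dynamic Magnetic Resonance Imaging (MRI) as a principal motivation, and gave a fast method for evaluating the DTFT on them. The attraction of the golden angle [2] is that one sequence of rays serves for every $T$. Here we ask how small $T$ can be for a sequence that is fixed before $\Sigma$, $n$ and $T$ are known, and whether the golden angle is the right sequence.

We introduce a new ordering of the rays. With the rate $R(\Sigma)$ and the notion of regularity defined in Subsection 1.2, our findings are as follows.

- For every support and every $\kappa>R(\Sigma)$, the new ordering is stable, uniformly over all large $n$ and all $T\ge\kappa n^k$ (Theorem 2).
- For a regular support, $\kappa<R(\Sigma)$ and $T\le\kappa n^k$, every ordering with the same angular density is exponentially unstable, even one designed for the given $\Sigma$, $n$ and $T$ (Theorem 3).
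- If the angular density is adapted to a regular support, the new ordering comes arbitrarily close to the best rate of any ray ordering (Corollary 1).
- For a convex planar object with one temporal band, the golden angle needs $\sqrt5$ times as many rays to be stable at all large resolutions, and no other fixed increment needs fewer (Theorem 4).
- When fast variation is confined to a small region, constant increments lose a factor that tends to infinity as the region and the background bandwidth shrink (Theorem 4).

The closest earlier work is that of Willis and Bresler [3, 4], who studied tomography of temporally bandlimited objects with one view at a time. They design a lattice for a given support, and the rate is governed by how densely that support packs. Lattice designs in $k$-$t$ MRI [5] follow the same principle. Increments have been tuned numerically to a prescribed set of frame lengths [6], and view orders have been compared for partially separable models [7].

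For point sampling, Landau [8] showed that the density must be at least the measure of the spectrum. Olevskii and Ulanovskii [9] found sets that approach this bound for all compact spectra simultaneously, and Matei and Meyer [10] proved that simple quasicrystals do so. Those theorems concern a fixed spectrum. In our problem the spectrum is stretched without bound in angle and compressed in time as the resolution grows. The main new step is to construct a sequence that looks like a simple quasicrystal under *all* these rescalings. It uses algebraic lattices of the kind that Frolov [11] introduced for cubature.

### 1.1. Linogram Rays and Their Angular Density

Directions are represented by the disjoint union $\mathfrak V$ of the $d$ cube faces
$$\mathfrak V_a:=\{v\in\mathbb R^d: v_a=1,\ |v|\le1\}.$$
When a face is fixed, $q'\in\mathbb R^k$ denotes the vector $q$ with its $a$th coordinate removed. The slope $v'$ identifies the face with $[-1,1]^k$ and provides the measure $\mathrm dv$.

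An *ordering* is a sequence $(v_J)_{J\in\mathbb Z}$ in $\mathfrak V$. With $M:=dn$, the data are
$$y_{I,J}:=\mathcal D[\boldsymbol x(J)]\Big(\frac{2\pi I}{M}v_J\Big),\qquad |I|\le M/2,\quad J\in\mathbb Z .$$
The samples lie on concentric cubes. For $d=2$ these are the rays of [1], with twofold readout oversampling, no shift, and both end points retained. The density-compensated energy of the data is
$$\mathcal E(\boldsymbol x):=\frac1{n^dT}\sum_{I,J}(1+|I|)^k|y_{I,J}|^2 .$$

To prescribe the distribution of the directions, cut $[0,1]^k$ into closed boxes $U_1,\dots,U_d$ with disjoint interiors, and choose a $C^1$ diffeomorphism of each $U_a$ onto $\mathfrak V_a$. Together these form an *angular map* $\Phi$. On a common boundary either value may be used. Uniformly distributed parameters $u$ give directions $v=\Phi(u)$ with density
$$p(v):=\big|\det(\partial v'/\partial u)\big|^{-1}.$$
An ordering *has angular density $p$* if, for each cube $D$ in a face, the fraction of $J\in\{1,\dots,N\}$ with $v_J\in D$ tends to $\int_Dp$.

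Affine maps on equal boxes give the *uniform slope* map, with $p=1/(d2^k)$. For $d=2$, assigning to $u$ the ray at angle $\pi/4+\pi u$ gives the *uniform angle* map, with $p=1/(\pi(1+v'^2))$. Except in Corollary 1, an arbitrary angular map is fixed throughout.

### 1.2. The Critical Rate

Consider the slices
$$Z_\Sigma(v,h):=\{(q',\nu):(q,\nu)\in\Sigma,\ q\cdot v=h\}\subset\mathbb R^d,\qquad \ell_\Sigma(v):=\sup_h|Z_\Sigma(v,h)| .$$
We define
$$R(\Sigma):=2^{-k}\sup_{v\in\mathfrak V}\frac{\ell_\Sigma(v)}{p(v)},\qquad R_*(\Sigma):=2^{-k}\int_{\mathfrak V}\ell_{\Sigma^\circ}(v)\,\mathrm dv, \tag{2}$$
and define $R(\Sigma^\circ)$ in the same way as $R(\Sigma)$. A support is *regular* if $\ell_\Sigma=\ell_{\Sigma^\circ}$. Convex bodies are regular, as are supports whose boundary has only null slices.

### 1.3. The Golden Angle and Other Constant Increment Orderings

A constant increment ordering is given by
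$$v_J=\Phi(u_J),\qquad u_J=u_0+J\alpha \bmod 1,\qquad\alpha\in\mathbb R^k. \tag{3}$$
For $d=2$, the uniform angle map and $\alpha=1/\phi$, where $\phi=(1+\sqrt5)/2$, this is the golden angle ordering of [1]. Near a point of high spatial frequency, the rays of (3) form approximately a lattice in angle and time. A lattice confuses two spectral points whose difference belongs to its dual, however small the measure of the spectrum may be.

### 1.4. The Two-Increment Ordering

Fix a monic irreducible integer polynomial of degree $k+2$ whose roots $\rho_1,\dots,\rho_{k+2}$ are all real. Such polynomials exist in every degree. Let $\alpha_1,\alpha_2\in\mathbb R^k$ be the coefficient vectors of the remainders of $X^{k+1}$ and $X^k$, respectively, on division by $(X-\rho_1)\cdots(X-\rho_k)$. Put $\beta:=\rho_1+\dots+\rho_{k+1}$. The *two-increment ordering* is
$$v_J=\Phi(u_J),\qquad u_J:=J\alpha_1-\lfloor J\beta\rfloor\alpha_2 \bmod 1. \tag{4}$$
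The difference $u_{J+1}-u_J$ takes only two values modulo $1$.

For $d=2$ we may use $X^3+X^2-2X-1$, with $\rho_1=2\cos(2\pi/7)$ and $\rho_2=2\cos(4\pi/7)$. Then
$$u_J=J\rho_1^2-\lfloor J(\rho_1+\rho_2)\rfloor\rho_1\bmod1 .$$
Under the uniform angle map, each ray is turned from the preceding one by about $99.89^\circ$ or about $55.44^\circ$. For $d=3$ we may use $X^4-4X^2+2$.

Section 2 proves the stability of (4). Section 3 gives the lower bound for arbitrary orderings, and Section 4 treats constant increments. Section 5 draws consequences for reconstruction, and Section 6 concludes. Standard facts are collected in the appendices. The positive constants $c$ and $C$ never depend on $n$, $T$ or the image.

## 2. Mathematical Foundations

A function has *spectrum in* a compact set $K$ if it is the Fourier transform, with kernel $e(-y\cdot\gamma)$, of a distribution supported in $K$. The bounded continuous functions of this kind form the class $\mathcal B(K)$. A uniformly discrete set $\Lambda$ *samples* $K$ if $\|G\|_2^2\le C\sum_{y\in\Lambda}|G(y)|^2$ for all $G\in L^2$ with spectrum in $K$.

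Let $\Gamma\subset\mathbb R^d\times\mathbb R$ be a lattice on which the projections onto both factors are injective and have dense range. Let $E$ be a bounded interval. The set $\{y:(y,z)\in\Gamma,\ z\in E\}$ is a *simple quasicrystal*. It is uniformly discrete and has density $|E|/\operatorname{covol}\Gamma$. We rely on the following theorem of Matei and Meyer [10]; see also [12, Theorem 1.2].

**Theorem 1.** *A simple quasicrystal of density $\lambda$ samples every compact $K\subset\mathbb R^d$ with $|K|<\lambda$.*

The linogram pattern changes abruptly between faces and at the boundary of the Fourier domain. We therefore need to know that part of a sampling set already determines a function.

**Lemma 1.** *Suppose that $\Lambda\subset\mathbb R^d$ samples $K_\delta$ for some $\delta>0$, and let $O$ be an open orthant. If $G\in\mathcal B(K)$ vanishes on $\Lambda\cap O$, then $G=0$.*

*Proof.* Let $o\in O$ have entries $\pm1$. Fix $y$ and put $y_s:=y+so$. For large $s$, the cube of radius $s/2$ about $y_s$ lies in $O$. With the window (A.1), the function $G_s:=G\,\psi_{\delta,s/2}(\cdot-y_s)$ is square integrable and has spectrum in $K_\delta$. By (A.2),
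$$|G(y_s)|^2\le|K_\delta|\,\|G_s\|_2^2\le C\sum_{\tilde y\in\Lambda\setminus O}|\psi_{\delta,s/2}(\tilde y-y_s)|^2\le Ce^{-cs}.$$
Fact (F3) of Appendix A, applied to $s\mapsto G(y_s)$, gives $G(y)=0$. ∎

### 2.1. The Ordering at All Scales

For $L,T\ge1$, $u\in\mathbb R^k$ and $t\in\mathbb R$, define the magnified pattern
$$\Pi(L,T,u,t):=\Big\{\Big(L(\tilde u-u),\frac{J-t}T\Big):J\in\mathbb Z,\ \tilde u\in u_J+\mathbb Z^k\Big\}\subset\mathbb R^d,\qquad\lambda:=\frac T{L^k}.$$

**Lemma 2.** *The sequence (4) has the following properties.*

*(i) Every unit cube contains at most $C(1+\lambda)$ points of $\Pi$.*

*(ii) For fixed $\varepsilon>0$, every cube of side $\varepsilon$ contains $(1+o(1))\varepsilon^d\lambda$ points of $\Pi$ as $\lambda\to\infty$, uniformly in all the other parameters.*

*(iii) Let $\Pi_i$ be patterns with $L_i,T_i\to\infty$ and $\lambda_i\to\lambda\in(0,\infty)$. There is a translate $\Lambda$ of a simple quasicrystal of density $\lambda$ such that, along a subsequence, each point of $\Lambda$ is a limit of points of $\Pi_i$.*

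*Proof.* Write an integer polynomial of degree at most $k+1$ as $P=JX^{k+1}+mX^k+P_1$, where $P_1$ has degree less than $k$ and coefficient vector $b\in\mathbb Z^k$. Associate with it the point
$$(\tilde u,z,J):=(J\alpha_1+m\alpha_2+b,\ J\beta+m,\ J).$$
These points form a lattice $\Gamma\subset\mathbb R^{k+2}$ of covolume $1$. The condition $0\le z<1$ means that $m=-\lfloor J\beta\rfloor$. Put $\Delta:=\operatorname{diag}(L,\dots,L,1,1/T)$, whose determinant is $1/\lambda$. Then $\Pi$ is obtained from a translate of $\Delta\Gamma$ by keeping the points with $0\le z<1$ and deleting the coordinate $z$.

Consider also the lattice $Y$ of the vectors $(P(\rho_1),\dots,P(\rho_{k+2}))$. The vector $\tilde u$ lists the coefficients of the polynomial interpolating $P$ at $\rho_1,\dots,\rho_k$. The other two coordinates are divided differences:
$$z=P[\rho_1,\dots,\rho_{k+1}],\qquad J=P[\rho_1,\dots,\rho_{k+2}].$$
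Hence $\Gamma=\mathrm NY$, where $\mathrm N$ is invertible and block lower triangular, with blocks of sizes $k,1,1$.

Squares of units of $\mathbb Z[\rho_1]$ act as automorphisms of $Y$ through positive diagonal matrices. By Dirichlet's unit theorem, the logarithms of these matrices form a lattice in the space of diagonal matrices of trace zero. Therefore $\Delta Y=\lambda^{-1/(k+2)}\Delta'Y$, where $\Delta'$ lies in a fixed compact set of invertible diagonal matrices. It follows that
$$\Delta\Gamma=\lambda^{-1/(k+2)}\,(\Delta\mathrm N\Delta^{-1})\,\Delta'\,Y. \tag{5}$$
Conjugation by $\Delta$ leaves the diagonal blocks of $\mathrm N$ unchanged and multiplies the three lower blocks by $1/L$, $1/(LT)$ and $1/T$. So $\Delta\mathrm N\Delta^{-1}$ also stays in a compact set of invertible matrices.

Consequently, the points of $\Delta\Gamma$ are $c\lambda^{-1/(k+2)}$-separated, which gives (i). The lattice also has a fundamental cell of volume $1/\lambda$ and diameter at most $C\lambda^{-1/(k+2)}$, which gives (ii).

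For (iii), pass to a subsequence along which the matrix multiplying $Y$ in (5) converges. Since $L_i,T_i\to\infty$, its limit $\mathrm N_\infty$ is block *diagonal*. The lattice $\Gamma_\infty:=\mathrm N_\infty Y$ has covolume $1/\lambda$. After reduction modulo the lattices, the translation vectors are bounded, and we may assume that they converge to some $\gamma$. Let $\Lambda$ consist of the points of $\gamma+\Gamma_\infty$ with $0<z<1$, with $z$ deleted. Each of them is a limit of points of $\Pi_i$.

It remains to check the two projections of $\Gamma_\infty$. By irreducibility, no nonzero vector of $Y$ has a zero coordinate. The same holds for the dual lattice of $Y$: the trace form is rational and nondegenerate, so each dual vector lists the conjugates of an element of $\mathbb Q(\rho_1)$. Block diagonal matrices preserve the $z$-axis and the hyperplane $z=0$. Thus $\Gamma_\infty$ and its dual meet each of these subspaces only at the origin. For $\Gamma_\infty$ this says that both projections are injective. For the dual it says that no nontrivial character annihilates either projection, so both are dense. ∎

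Part (ii) with $L=1$ shows that (4) has angular density $p$. With $T=N$ and $\lambda$ a large constant, it shows that any $N$ consecutive parameters $u_J$ are $CN^{-1/k}$-dense. Rays can therefore be added one at a time and regrouped freely, as with the golden angle.

### 2.2. The Stability Estimate

For $\boldsymbol x\in\mathbb X(\Sigma,n,T)$ put
$$F(\xi,\tau):=\mathcal D[\boldsymbol x(T\tau)](2\pi\xi/n).$$
This function belongs to $\mathcal B(\Sigma)$, is $n\mathbb Z^d$-periodic in $\xi$, and satisfies
$$\int_{[0,n]^d\times\mathbb R}|F|^2=n^d\|\boldsymbol x\|^2,\qquad y_{I,J}=F(Iv_J/d,\,J/T). \tag{6}$$
Let $\mu$ be the measure that places the mass $(1+|I|)^k/T$ at $(Iv_J/d+nl,\,J/T)$ for every sample $(I,J)$ and every $l\in\mathbb Z^d$.

We first prove an estimate in the supremum norm by Beurling's method of weak limits [13]. Jaming, Negreira and Romero [14] used that method to compare spirals with parallel lines. The role of slices in sampling on parallel lines is known from [15].

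**Lemma 3.** *Use the ordering (4), let $\Sigma$ be a support and let $\kappa>R(\Sigma)$. For all large $n$ and all $T\ge\kappa n^k$, every unit cube has $\mu$-measure at most $C$, and*
$$\sup|G|^2\le C\int|G|^2\,\mathrm d\mu\qquad\text{for all }G\in\mathcal B(\Sigma). \tag{7}$$

*Proof.* A unit cube involves a bounded number of values of $l$ and $I$. Fix these and a face, and put $L=1+|I|$. The relevant $u_J$ lie in a set of diameter $O(1/L)$, and the relevant $J$ in an interval of length $T$. By Lemma 2(i), their mass is at most $C(1+T/L^k)L^k/T$. This is bounded because $L\le dn$.

Suppose that (7) fails. Then there are $n_i\to\infty$, $T_i\ge\kappa n_i^k$ and $G_i\in\mathcal B(\Sigma)$ with
$$\sup|G_i|=1,\qquad\int|G_i|^2\,\mathrm d\mu_i\to0.$$
Choose a point at which $|G_i|\ge1/2$. Since $\mu_i$ is periodic, we may translate $G_i$ so that the spatial part of this point has norm at most $n_i/2$. The point is then within distance $1$ of
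$$y_i=(I_iv^i/d,\ \tau_i)$$
for some integer $|I_i|\le dn_i/2$ and some $v^i\in\mathfrak V$. Along a subsequence, $G_i(y_i+\cdot)$ converges locally uniformly to a nonzero $G\in\mathcal B(\Sigma)$, by (F1).

Call a point *heavy* if $\liminf_i\mu_i(y_i+U)>0$ for each of its neighborhoods $U$. The function $G$ vanishes at every heavy point. We show that this forces $G=0$, passing to further subsequences as needed.

*Case 1: $I_i$ is bounded.* After a bounded translation we may take $y_i=(0,\tau_i)$. Fix an integer $I\ge1$, a point $v$ in the interior of $\mathfrak V_1$, and $\tau\in\mathbb R$. By Lemma 2(ii) with $L=1$, any fixed neighborhood of $(Iv/d,\tau)$, translated by $y_i$, eventually contains at least $cT_i$ samples. Each has mass at least $1/T_i$, so the point is heavy. By analyticity, $G$ vanishes on all the hyperplanes $\xi_1=I/d$ with $I\ge1$. Its spectrum in $\xi_1$ lies in $(0,1)$, and (F2) gives $G=0$.

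*Case 2: $I_i\to+\infty$.* We may assume that the $v^i$ lie in one face $\mathfrak V_a$ and converge to $v$. Their parameters $u^i\in U_a$ converge to some $u$. Let $\mathrm H:\mathbb R^k\to\mathbb R^d$ be the derivative of $\Phi|_{U_a}$ at $u$. Its $a$th row is zero. We may also assume that
$$\lambda_i:=T_i/I_i^k\to\lambda,\qquad (2/d)^k\kappa\le\lambda\le\infty .$$

Put $\Pi_i:=\Pi(I_i,T_i,u^i,T_i\tau_i)$. Choose an open orthant $O\subset\mathbb R^k$ that points from $u$ towards the center of $U_a$, with either sign in a coordinate where they agree. For $(w,\tau)\in\Pi_i$ in a fixed compact subset of $O\times\mathbb R$ and $i$ large, the point $u^i+w/I_i$ is interior to $U_a$. It is therefore the parameter $u_J$ of the corresponding ray, and
$$v_J=v^i+\mathrm Hw/I_i+o(1/I_i).$$
For fixed $m\in\{0,1,\dots\}$, the sample $(I_i-m,J)$ thus lies at
$$y_i+\big((\mathrm Hw-mv)/d,\ \tau\big)+o(1) \tag{8}$$
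and has mass $(1+o(1))/\lambda_i$. The errors are uniform on the compact subset.

This suggests the invertible change of variables
$$\tilde G(r,w,\tau):=G\big((rv+\mathrm Hw)/d,\ \tau\big).$$
The spectrum of $\tilde G$ lies in
$$\tilde\Sigma:=\{(q\cdot v/d,\ \mathrm H^{\top}q/d,\ \nu):(q,\nu)\in\Sigma\}.$$
The first coordinate of $\tilde\Sigma$ ranges in an interval of length less than $1$. When this coordinate is fixed, the resulting slice has measure at most
$$\frac{\ell_\Sigma(v)}{d^k\,p(v)}\le(2/d)^kR(\Sigma)<\lambda. \tag{9}$$

If $\lambda=\infty$, then Lemma 2(ii) and (8) show that the points corresponding to $(-m,w,\tau)$ are heavy for all $m\ge0$, $w\in O$ and $\tau$. By (F2) and analyticity, $\tilde G=0$.

If $\lambda<\infty$, take $\Lambda$ from Lemma 2(iii). By (8), $\tilde G(-m,\cdot)$ vanishes on $\Lambda\cap(O\times\mathbb R)$ for all $m\ge0$. By (F2), so does $\tilde G(r,\cdot)$ for every real $r$.

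For a closed interval $E$, let $K^E\subset\mathbb R^d$ be the projection of $\tilde\Sigma\cap(E\times\mathbb R^d)$. As $E$ shrinks to a point, these compact sets decrease to a slice. By (9), the range of the first coordinate is covered by the interiors of finitely many intervals $E$ with $|K^E|<\lambda$. A subordinate smooth partition of unity writes $\tilde G$ as a finite sum of functions $\tilde G_E$, each a convolution of $\tilde G$ in the variable $r$ alone.

For every $r$, the function $\tilde G_E(r,\cdot)$ belongs to $\mathcal B(K^E)$ and vanishes on $\Lambda\cap(O\times\mathbb R)$. By Theorem 1, $\Lambda$ samples $(K^E)_\delta$ for small $\delta$. Lemma 1 gives $\tilde G_E=0$, and hence $G=0$.

*Case 3: $I_i\to-\infty$.* Repeat Case 2 with $|I_i|$, $-v$ and $-\mathrm H$, using the samples $(I_i+m,J)$. ∎

We can now prove the main result. The passage from the supremum norm to the quadratic norm follows an idea of Olevskii and Ulanovskii [16].

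**Theorem 2.** *Use the ordering (4). For every compact $\Sigma\subset(0,1)^d\times\mathbb R$ and every $\kappa>R(\Sigma)$ there are $A,B>0$ and $n_0$ such that*
$$A\|\boldsymbol x\|^2\le\mathcal E(\boldsymbol x)\le B\|\boldsymbol x\|^2 \tag{10}$$
*for all even $n\ge n_0$, all $T\ge\kappa n^k$ and all $\boldsymbol x\in\mathbb X(\Sigma,n,T)$.*

*Proof.* By Appendix B, there is $\delta>0$ such that $\Sigma_\delta$ is a support and $R(\Sigma_\delta)<\kappa$. Take a Schwartz function $\chi$ with spectrum in $[-\delta,\delta]^{d+1}$ and $\chi(0)=1$. Lemma 3 for $\Sigma_\delta$, applied to $F\chi(\cdot-y)$, gives
$$|F(y)|^2\le C\int|F(\tilde y)|^2|\chi(\tilde y-y)|^2\,\mathrm d\mu(\tilde y). \tag{11}$$
Integrate over $y\in[0,n]^d\times\mathbb R$. By periodicity and (6), the result is $\|\boldsymbol x\|^2\le C\|\chi\|_2^2\,\mathcal E(\boldsymbol x)$.

For the upper bound, fix a Schwartz function $\chi_1$ such that $G=G*\chi_1$ for all $G\in\mathcal B(\Sigma)$. The Cauchy–Schwarz inequality gives
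$$|F|^2\le\|\chi_1\|_1\,\big(|F|^2*|\chi_1|\big). \tag{12}$$
Since unit cubes have bounded mass, $\int|\chi_1(\tilde y-y)|\,\mathrm d\mu(\tilde y)\le C$ for all $y$. Summing (12) over the weighted samples and using (6) completes the proof. ∎

## 3. A Lower Bound for Arbitrary Orderings

We show that a shortage of rays near one direction, during one time interval, leaves an image almost invisible. The argument is a dimension count in the manner of Landau [8], combined with exponentially accurate windows.

**Theorem 3.** *Let $\Sigma$ be a support and let $\kappa>0$. Assume one of the following:*

*(a) $\kappa<R(\Sigma^\circ)$ and the ordering has angular density $p$;*

*(b) $\kappa<R_*(\Sigma)$ and the ordering is arbitrary.*

*There are $c>0$ and $n_0$, independent of the ordering, such that for all even $n\ge n_0$ and all $0<T\le\kappa n^k$ some nonzero $\boldsymbol x\in\mathbb X(\Sigma,n,T)$ satisfies*
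$$\sum_{J\in\mathbb Z}\ \max_{|r|\le1/2}\big|\mathcal D[\boldsymbol x(J)](2\pi rv_J)\big|^2\le e^{-cn}\|\boldsymbol x\|^2. \tag{13}$$

*Proof.* We begin with a local statement.

*Claim.* Let $v$ be interior to a face and let $0<\ell<\ell_{\Sigma^\circ}(v)$. For every sufficiently small closed cube $D$ centered at $v$ there are $c$ and $n_0$ such that the conclusion holds whenever, for some $t_0$,
$$\#\{J\in[t_0,t_0+nT]:v_J\in D\}\le2^{-k}\ell\,|D|\,n^d. \tag{14}$$

Choose $h$ and a finite union of closed boxes $Z\subset Z_{\Sigma^\circ}(v,h)$ with $|Z|>\ell$. For small $\delta>0$, the set
$$\Xi:=\{(q,\nu):|q\cdot v-h|\le\delta,\ (q',\nu)\in Z\}$$
satisfies $\Xi_\delta\subset\Sigma$. Its measure is $2\delta|Z|$. Fix $\eta>0$ with
$$(1+2\eta)^2\ell<(1-\eta)^5|Z|. \tag{15}$$
Let $D$ be interior to the face and so small that $|q\cdot(\tilde v-v)|\le\eta\delta$ for $(q,\nu)\in\Xi$ and $\tilde v\in D$. Choose a closed interval $E\subset(0,1/2)$ of positive length on which $r^k\ge(1-\eta)2^{-k}$.

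We use the variables $\zeta=\omega/2\pi\in\mathbb R^d/\mathbb Z^d$ and $\sigma=(t-t_0)/(nT)$, and write $\sigma_J$ for the value at $t=J$. Put
$$Q^+:=\{(r\tilde v,\sigma):r\in E,\ \tilde v\in D,\ \sigma\in[0,1]\}.$$
A point $(rv_J,\sigma_J)$ with $|r|\le1/2$ lies in $Q^+$ only if $r\in E$ and $J$ is counted in (14). Define $Q^-$ by shrinking each of $E$, $D$ and $[0,1]$ about its center to the fraction $1-\eta$ of its measure. The Jacobian of $(r,\tilde v)\mapsto r\tilde v$ is $r^k$, so
$$|Q^-|\ge(1-\eta)^4\,2^{-k}|D||E|.$$

*Step 1: concentrated polynomials.* Consider trigonometric polynomials $P(\zeta,\sigma)$ with spectrum in $n\Xi\cap\mathbb Z^{d+1}$, normed in $L^2$ of the unit torus. The Toeplitz matrix of the quadratic form $\int_{Q^-}|P|^2$ has its eigenvalues in $[0,1]$, and its trace is $(|\Xi||Q^-|+o(1))n^{d+1}$. The trace of its square is
$$\sum_{b\in\mathbb Z^{d+1}}|\widehat{1_{Q^-}}(b)|^2\ \#\{m\in\mathbb Z^{d+1}:m\in n\Xi,\ m+b\in n\Xi\}.$$
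By dominated convergence and Parseval's identity, this has the same asymptotic value. So the eigenvalues $s$ satisfy $\sum s(1-s)=o(n^{d+1})$, and the number of them that are at least $1/2$ differs from the trace by $o(n^{d+1})$. For large $n$ there is therefore a space $\mathcal P$ of polynomials with
$$\dim\mathcal P\ge(1-\eta)^5\,2\delta|Z|\,2^{-k}|D||E|\,n^{d+1},\qquad\int_{Q^-}|P|^2\ge\tfrac12\|P\|^2\quad(P\in\mathcal P).$$

*Step 2: suppression of the counted rays.* For $J$ counted in (14), the function $f_J(r):=P(rv_J,\sigma_J)\,e(nhr)$ has spectrum in $[-(1+\eta)\delta n,(1+\eta)\delta n]$. Put $r_m:=m/(2(1+2\eta)\delta n)$. We require $f_J(r_m)=0$ at every $r_m$ within distance $\eta|E|$ of $E$. This imposes at most $2\delta n(1+2\eta)^2|E|+1$ linear conditions for each $J$. By (14) and (15), for large $n$ some $P\in\mathcal P$ of norm $1$ satisfies all of them. Note that $|P|\le Cn^{(d+1)/2}$.

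For $r\in E$, apply Shannon's formula with the nodes $r_m$ to $f_J\,\psi_{\eta\delta n,\eta|E|}(\cdot-r)$. Only nodes farther than $\eta|E|$ from $r$ contribute, and (A.2) gives
$$|P(rv_J,\sigma_J)|\le\sum_m|f_J(r_m)|\,|\psi_{\eta\delta n,\eta|E|}(r_m-r)|\le e^{-cn}. \tag{16}$$

*Step 3: suppression of the remaining data.* Choose $\varepsilon>0$ with $(Q^-)_{2\varepsilon}\subset Q^+$, and let $\psi:=\psi_{\delta n/2,\varepsilon}$ in $d+1$ variables. Since $\psi(0)=1$, we have $\|\psi\|_2^2\ge(\delta n)^{-d-1}$. Let $W$ be the convolution of $\psi^2/\|\psi\|_2^2$ with the indicator function of $(Q^-)_\varepsilon$, extended periodically in $\zeta$. It has spectrum in $[-\delta n,\delta n]^{d+1}$ and satisfies $0\le W\le1$. By (A.2), for large $n$,
$$W\ge\tfrac12\ \text{ on }Q^-,\qquad W\le\frac{e^{-cn}}{1+|\sigma|}\ \text{ outside }Q^+ .$$

The product $WP$ is periodic in $\zeta$, square integrable, and has spectrum in $n\Xi_\delta$. Hence it equals $\mathcal D[\boldsymbol x(t)](2\pi\zeta)$ for some $\boldsymbol x\in\mathbb X(\Sigma,n,T)$, and $\|\boldsymbol x\|^2=n\int|WP|^2\ge n/8$. By (16) and the bounds on $W$ and $P$, we have $|WP|\le e^{-cn}/(1+|\sigma_J|)$ along the whole of ray $J$, with a smaller $c$. Since $\sum_J(1+|\sigma_J|)^{-2}\le Cn^d$, the claim follows.

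Now assume (a). The function $\ell_{\Sigma^\circ}$ is lower semicontinuous, so we can choose $v$, $\ell$ and $D$ as in the claim with $\kappa\int_Dp<2^{-k}\ell|D|$. Divide the positive integers into blocks of length $N=\lfloor\kappa n^d\rfloor+1$. Some block has at most $N\int_Dp+1$ directions in $D$. For large $n$, its first element $t_0$ satisfies (14).

Finally assume (b). By lower semicontinuity there is a continuous $g\ge0$ with $2^{-k}\int g>\kappa$ such that $g<\ell_{\Sigma^\circ}$ wherever $g>0$. Apply the claim with $\ell=g(v)$ at each such interior point. Vitali's covering theorem and the uniform continuity of $g$ yield finitely many disjoint cubes $D_m$, with values $\ell_m$, for which $2^{-k}\sum_m\ell_m|D_m|>\kappa$. The interval $[0,nT]$ contains at most $\kappa n^d+1$ integers. For large $n$, one of these cubes therefore satisfies (14). ∎

Since (13) concerns whole rays, a finer readout does not remove the obstruction. For regular supports, Theorems 2 and 3(a) identify $R(\Sigma)$ as the exact threshold for the density $p$. The bound in (b) is sharp as well.

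**Corollary 1.** *Let $\Sigma$ be a regular support and let $\kappa>R_*(\Sigma)$. There is an angular map for which the ordering (4) satisfies the conclusion of Theorem 2.*

*Proof.* The function $\ell_\Sigma=\ell_{\Sigma^\circ}$ is bounded and upper semicontinuous, so it has a smooth positive majorant $g$ with $2^{-k}\int g<\kappa$. The density $p=g/\int g$ arises from an angular map: take slabs $U_a$ of volume $\int_{\mathfrak V_a}p$ and invert the successive conditional distribution functions on each face. For this map, $R(\Sigma)\le2^{-k}\int g<\kappa$. ∎

## 4. Comparison with the Golden Angle

In this section we allow any density compensation. For weights $w_{I,J}\ge0$, consider the ratio of the supremum to the infimum of $\sum w_{I,J}|y_{I,J}|^2$ on the unit sphere of $\mathbb X(\Sigma,n,T)$. The ratio is taken to be infinite if the infimum is zero or the supremum is infinite. Let $\operatorname{cond}(n,T)$ be the infimum of this ratio over all weights.

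**Lemma 4.** *Fix $\kappa>0$, $0<r<1/2$ and a point $v=\Phi(u)$ interior to a face, and put $\mathrm H:=\partial v'/\partial u$ at $u$. Let $Z=Z_{\Sigma^\circ}(v,h)$, and let $Q\subset Z-Z$ be a convex body symmetric about the origin. Consider orderings (3), whose parameters may depend on $n$, and put $T=\kappa n^k$. If the lattice*
$$\big\{\big((rn\mathrm H^\top)^{-1}b,\ T(m-b\cdot\alpha)\big):b\in\mathbb Z^k,\ m\in\mathbb Z\big\} \tag{17}$$
*has a nonzero point in $Q$ along a sequence $n\to\infty$, then $\operatorname{cond}(n,T)\to\infty$ along that sequence.*

*Proof.* Taking integer multiples, we may assume that the lattice points lie in $Q\setminus\frac12Q$. It suffices to treat subsequences along which they converge. The limit is a nonzero element of $Z-Z$. It therefore equals $(q_1'-q_2',\nu_1-\nu_2)$ for two distinct points $\gamma_1=(q_1,\nu_1)$ and $\gamma_2=(q_2,\nu_2)$ of $\Sigma^\circ$ with $q_1\cdot v=q_2\cdot v$.

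Take a Schwartz function $\chi$ with $|\chi(y)|\ge1$ for $|y|\le1$. Choose its spectrum so small that its translates by $\gamma_1$ and $\gamma_2$ are disjoint subsets of $\Sigma$. With $b$ the integer vector of the chosen lattice point, put $\vartheta:=b\cdot(u_0-u)$ and
$$G(y):=\chi(y)\big(e(-y\cdot\gamma_1)-e(-y\cdot\gamma_2-\vartheta)\big).$$
Let $F$ be the $n\mathbb Z^d$-periodization of $G(\cdot-y^*)$, where $y^*:=(rnv,0)$. By Poisson summation, $F$ corresponds to an element of $\mathbb X(\Sigma,n,T)$. Its energy (6) tends to $2\|\chi\|_2^2$.

Consider a sample at $y^*+y$, where $y=(\xi,J/T)$ stays bounded. Then $u_J-u=O(1/n)$, and $\xi-\xi_av$ has slope coordinates $rn\mathrm H(u_J-u)+o(1)$. Since $(q_1-q_2)\cdot v=0$,
$$y\cdot(\gamma_1-\gamma_2)=b\cdot(u_J-u)+J(m-b\cdot\alpha)+o(1)\equiv\vartheta+o(1)\pmod1 .$$
Thus $F\to0$ uniformly on the samples within any fixed distance of $y^*$.

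Now normalize any weights with a finite positive upper bound so that $\sum w_{I,J}|y_{I,J}|^2\le n^d\|\boldsymbol x\|^2$ holds with the best constant. Testing on periodized translates of $\chi(y)e(-y\cdot\gamma_1)$ shows that the total weight in every unit cube is at most $C$. The function $F$ decays rapidly away from $y^*$ modulo the periods, uniformly in $n$. Its weighted data energy therefore tends to zero, uniformly over the normalized weights, while its own energy does not. ∎

**Theorem 4.** *Consider the constant increment orderings (3). In (a) and (b), let $d=2$ and $\Sigma=\Omega\times[0,1]$, where $\Omega\subset(0,1)^2$ is a convex body.*

*(a) For every fixed $\alpha$ and every $0<\kappa<\sqrt5\,R(\Sigma)$, the numbers $\operatorname{cond}(n,\kappa n)$ tend to infinity along a subsequence of $n$.*

*(b) Let $\alpha=1/\phi$. If $\kappa>\sqrt5\,R(\Sigma)$, the conclusion of Theorem 2 holds. If $0<\kappa<(\sqrt5/\phi)R(\Sigma)$, then $\operatorname{cond}(n,\kappa n)\to\infty$ along all even $n$.*

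*(c) Let $d\ge2$, $0<\varepsilon<1/4$ and*
$$\Sigma=\big([\tfrac14,\tfrac34]^d\times[0,\varepsilon]\big)\cup\big([\tfrac12-\varepsilon,\tfrac12+\varepsilon]^d\times[0,1]\big).$$
*There are $C,\kappa_0>0$, depending only on $\Phi$, such that $R(\Sigma)\le C\varepsilon$, whereas $\operatorname{cond}(n,\kappa n^k)\to\infty$ for every $0<\kappa\le\kappa_0$. This holds even if $\alpha$ depends on $\varepsilon$, $\kappa$ and $n$.*

*Proof.* In (a) and (b), a slice $Z$ is the product of an open interval, of length $\ell$ say, with $(0,1)$. So $Z-Z=(-\ell,\ell)\times(-1,1)$. Also $|\mathrm H|=1/p(v)$. Given $0<R'<R(\Sigma)$, regularity and lower semicontinuity allow us to choose $v$, $h$ and $r$ with $r\ell/p(v)>R'$. Lemma 4 then applies along any sequence of $n$ for which there are integers $b$ with
$$1\le b\le R'n,\qquad\limsup\ \kappa n\operatorname{dist}(b\alpha,\mathbb Z)<1. \tag{18}$$

(a) By Hurwitz's theorem, infinitely many $b\ge1$ satisfy $b\operatorname{dist}(b\alpha,\mathbb Z)\le1/\sqrt5$. This is also true for rational $\alpha$. Let $n$ be the least even integer not smaller than $b/R'$. Then (18) holds provided that $\kappa<\sqrt5R'$, which we can arrange.

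(b) The Fibonacci numbers satisfy $\operatorname{dist}(f_m/\phi,\mathbb Z)=\phi^{-m}$ for $m\ge2$, and $f_m\sim\phi^m/\sqrt5$. For each large $n$, take $b=f_m$ with $f_m\le R'n<f_{m+1}$. The upper limit in (18) is at most $\kappa\phi/(\sqrt5R')$, which proves the second assertion.

For the first assertion, repeat the proof of Lemma 2 with the polynomial $X^2+X-1$, the root $\rho_1=1/\phi$, and no coordinate $z$. Properties (i) and (ii) are unchanged. In (iii), $\Lambda$ becomes a translate of a lattice of density $\lambda$ that is a diagonal image of $Y$.

Here $Y$ has covolume $\sqrt5$, and the product of the coordinates of each nonzero vector is a nonzero integer. The dual of $Y$ is $\operatorname{diag}(1,-1)Y/\sqrt5$. Hence the dual of the limit lattice is a diagonal image of $Y$ of covolume $\lambda$, and its nonzero vectors have coordinate products of modulus at least $\lambda/\sqrt5$. An axis-parallel rectangle of area less than $\lambda/\sqrt5$ therefore has disjoint translates under the dual lattice, so $\Lambda$ samples it.

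In the proof of Lemma 3, Theorem 1 was used only to sample the sets $(K^E)_\delta$. For a product of a convex body and an interval, these sets are rectangles. If $\kappa>\sqrt5R(\Sigma)$, the first inequality in (9) shows that they can be chosen with area less than $\lambda/\sqrt5$. Neighborhoods of $\Sigma$ are again such products. The proofs of Lemma 3 and Theorem 2 thus apply.

(c) Every slice has measure at most $2^{-k}\varepsilon+(2\varepsilon)^k\le3\varepsilon$, so $R(\Sigma)\le C\varepsilon$. Take $v=(1,0,\dots,0)$, $h=1/2$ and $r=1/4$. Differences between points of the two parts of $Z$ show that $Z-Z$ contains $Q=[-\frac15,\frac15]^k\times[-\frac12,\frac12]$, whatever the value of $\varepsilon$. The lattice (17) has covolume $4^k\kappa p(v)$ for every $\alpha$. By Minkowski's theorem, it has a nonzero point in $Q$ when $\kappa\le\kappa_0:=|Q|/(2^d4^kp(v))$. Lemma 4 completes the proof. ∎

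As an illustration, let $\Omega$ be an axis-parallel square whose side covers $m$ pixels, so that $\ell_\Sigma=m/n$. For a fixed ratio $m/n$, the thresholds for stability at all large resolutions are as follows.

| Ordering | Rays per frame |
|---|---|
| Golden increment, uniform angle, as in [1] | $\sqrt5\,\pi m\approx7.02\,m$ |
| Golden increment, uniform slope | $2\sqrt5\,m\approx4.47\,m$ |
| Two increments, uniform angle | $\pi m$ |
| Two increments, uniform slope | $2m$ |
| Lower bound for all orderings | $2m$ |

## 5. Consequences for Reconstruction

We return to the ordering (4). Let $\mathcal O$ be the weighted sampling operator on $\mathbb X(\Sigma,n,T)$, so that $\|\mathcal O\boldsymbol x\|^2=\mathcal E(\boldsymbol x)$. Under the assumptions of Theorem 2, the iteration
$$\boldsymbol x^{m+1}=\boldsymbol x^m+\frac2{A+B}\,\mathcal O^*(\boldsymbol y-\mathcal O\boldsymbol x^m)$$
converges to the least squares solution for weighted data $\boldsymbol y$ with ratio at most $(B-A)/(B+A)$. This ratio is independent of $n$ and $T$. For $d=2$, the evaluation method of [1] accepts arbitrary ray angles, so it also computes the DTFT of an individual frame on the new rays.

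### 5.1. Scans of Finite Duration

An image at a given time is determined, up to an exponentially small error, by the rays measured near that time.

**Corollary 2.** *Under the assumptions of Theorem 2, for every $t\in\mathbb R$ and $S\ge1$,*
$$\sum_j|x_j(t)|^2\le\frac C{n^dT}\sum_{|J-t|\le ST}\ \sum_I(1+|I|)^k|y_{I,J}|^2+Ce^{-cS}\sup_s\sum_j|x_j(s)|^2,$$
*where $c$ and $C$ are also independent of $t$ and $S$.*

*Proof.* Enlarging $C$, we may assume that $S$ is large. Inequality (11) holds with the same constant for $\chi(\xi,\tau)=\chi_0(\xi)\psi_{\delta,S}(\tau)$, where $\chi_0$ is a fixed Schwartz function with spectrum in $[-\delta,\delta]^d$ and $\chi_0(0)=1$. Put $y=(\xi,t/T)$ and integrate over $\xi\in[0,n]^d$. This bounds the left-hand side by $C\mathcal E(\boldsymbol x)$ with the extra factor $\psi_{\delta,S}((J-t)/T)^2$ inserted for ray $J$. By (12), the rays in any time interval of length $T$ contribute at most $C\sup_s\sum_j|x_j(s)|^2$ to $\mathcal E(\boldsymbol x)$. Sum over the intervals with $|J-t|>ST$ and use (A.2). ∎

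### 5.2. Unknown Supports

Because the ordering does not depend on the support, the support may be unknown within a compact family. The price is the factor two that is familiar from spectrum-blind sampling [17].

**Corollary 3.** *Let $\mathscr S$ be a family of supports that is compact in the Hausdorff metric, with $R(\Sigma)<\kappa/2$ for every member. There are $A>0$ and $n_0$ such that, for even $n\ge n_0$ and $T\ge\kappa n^k$,*
$$A\|\boldsymbol x-\tilde{\boldsymbol x}\|^2\le\mathcal E(\boldsymbol x-\tilde{\boldsymbol x})\qquad\text{for all }\boldsymbol x,\tilde{\boldsymbol x}\in\bigcup_{\Sigma\in\mathscr S}\mathbb X(\Sigma,n,T).$$

*Proof.* For two members, $R(\Sigma\cup\tilde\Sigma)\le R(\Sigma)+R(\tilde\Sigma)<\kappa$. Theorem 2 thus applies to some $(\Sigma\cup\tilde\Sigma)_\delta$, and this set contains the union of every nearby pair. Finitely many such neighborhoods cover $\mathscr S\times\mathscr S$. ∎

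## 6. Conclusions

For temporally bandlimited images with regular support and a given angular density, fixing the order of the rays in advance costs nothing in the asymptotic rate. One sequence with two increments attains the threshold for every such support and every large spatial resolution, in every dimension, including the three-dimensional geometry proposed in [1]. The golden angle misses this threshold by the factor $\sqrt5$ already for a convex planar object with one temporal band.

The constants $A$ and $n_0$ come from a compactness argument. We have not bounded their dependence on $\Sigma$ or on $\kappa-R(\Sigma)$, and we report no numerical experiments. How much of the gain is available at clinical resolutions and noise levels remains to be determined.

## Appendix A. Bandlimited Functions

We use three classical facts; see [18].

**(F1)** Members of $\mathcal B(K)$ extend to entire functions of exponential type. By Bernstein's inequality, a uniformly bounded sequence in $\mathcal B(K)$ has a subsequence converging locally uniformly to a member of $\mathcal B(K)$. Restriction to an affine subspace projects the spectrum.

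**(F2)** (Carlson's theorem.) A bounded function of one variable with spectrum in an interval of length less than $1/s$ is zero if it vanishes on a half-infinite arithmetic progression of step $s$.

**(F3)** A bounded function $G$ of one variable with compact spectrum is zero if it decays exponentially on a half-line. Indeed, $\int\log|G(s)|\,(1+s^2)^{-1}\,\mathrm ds$ is finite unless $G=0$.

For $\delta,S>0$ with $\delta S\ge1$, put $m=\lceil\delta S\rceil$ and define, in any number of variables,
$$\psi_{\delta,S}(y):=\prod_i\Big(\frac{\sin(2\pi\delta y_i/m)}{2\pi\delta y_i/m}\Big)^m. \tag{A.1}$$
Its spectrum lies in the cube of radius $\delta$, and $|\psi_{\delta,S}|\le\psi_{\delta,S}(0)=1$. Keeping only the factor with the largest $|y_i|$ and using $m\le2\delta S$, we obtain
$$|\psi_{\delta,S}(y)|\le\Big(\frac S{3|y|}\Big)^{\delta S}\qquad\text{for }|y|\ge S. \tag{A.2}$$

## Appendix B. Semicontinuity of the Slices

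Let $\Sigma$ be compact, and suppose that $v^i\to v$ within a face, $h_i\to h$ and $\delta_i\to0$ with $\delta_i\ge0$. By compactness, the sets $Z_{\Sigma_{\delta_i}}(v^i,h_i)$ eventually lie in any given open set containing $Z_\Sigma(v,h)$. Hence
$$\limsup_i|Z_{\Sigma_{\delta_i}}(v^i,h_i)|\le|Z_\Sigma(v,h)|.$$
Nonempty slices occur only for bounded $h$, and $p$ is continuous and positive on each face. It follows that $\ell_\Sigma$ is upper semicontinuous and that $R(\Sigma_\delta)\to R(\Sigma)$ as $\delta\to0$.

A compact subset of $Z_{\Sigma^\circ}(v,h)$ remains in the slice when $v$ is perturbed slightly. By inner regularity of Lebesgue measure, $\ell_{\Sigma^\circ}$ is lower semicontinuous.
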